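\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ni}{\mathcal N_i}
\newcommand{\E}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\nom}{\mathrm{nom}}
\DeclareMathOperator{\tr}{tr}

\title{A spectral converse theorem for modular finite-step certificates and distributed MPC of linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-step small-gain conditions are necessary for exponential stability, but they hold only along trajectories of the whole network. A distributed controller needs a modular certificate, which each subsystem satisfies whatever its neighbors do. Such a certificate also applies to every finite cover, that is, to every network obtained by copying the subsystems and reconnecting the copies with the same local pattern. For linear discrete-time networks on arbitrary finite graphs, we prove that the eigenvalues of these covers are the only obstruction. The supremum of their spectral radii equals their common exponential growth rate. It also equals the infimum of the rates certified by subsystem-wise linear matrix inequalities, and the required number of steps is explicit. No uniform bound on transients is assumed, and no subsystem or link is perturbed. For fixed local dimension and relative accuracy, a cover of polynomial size already attains the supremum to that accuracy. When a neighbor feedback makes the supremum less than one, we obtain a non-iterative distributed model predictive controller that is recursively feasible and exponentially stable under arbitrary prediction errors. This holds on the whole constraint set if that feedback is admissible there, and near the origin if the constraints contain a neighborhood of it. The spectral formula fails for nonlinear networks.
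\end{abstract}

\section{Introduction}

Stability of a large network is best verified one subsystem at a time. Distributed model predictive control (DMPC) makes this a necessity, since a local controller can constrain only its own subsystem and cannot rely on its neighbors to follow their announced plans.

Finite-step Lyapunov theory offers an attractive starting point. If $\|x(t)\|\le C\mu^t\|x(0)\|$ with $\mu<1$, then the norm decreases over any $M$ steps with $C\mu^M<1$ \cite{GGLW}, and for large $M$ the local norms satisfy a cyclic small-gain condition \cite{GLW}. Noroozi and Sharifi \cite{NS} build a DMPC scheme on this converse result. They point out that its inequalities concern the true trajectories of the network, whereas each controller works with predictions. Their guarantees are therefore conditional. Two tests must succeed at every sampling instant, and convergence is proved when a bound on the prediction and reoptimization mismatch tends to zero.

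This leaves a basic question. \emph{Which networks have a finite-step certificate that is valid for each subsystem against arbitrary neighbor trajectories?} We call such a certificate modular. It cannot distinguish a network from its covers, by an argument familiar in distributed computing \cite{Angluin}, so every cover must be stable. We prove the converse, with a stability margin, for linear networks. Writing $A(\Pi)$ for the state matrix of the cover $\Pi$, our main result is
\begin{equation}\label{eq:main}
\begin{split}
\sup_\Pi\rho\bigl(A(\Pi)\bigr)&=\lim_{t\to\infty}\sup_\Pi\|A(\Pi)^t\|^{1/t}\\
&=\inf\{\sigma:\text{a modular certificate of rate $\sigma$ exists}\}.
\end{split}
\end{equation}
The first equality is the difficult one. Eigenvalues do not normally control the transients of a family of growing dimension. For example, the strings $x_i^+=2x_{i-1}$, $x_1^+=0$, are all nilpotent, yet their common growth rate is $2$. Formula \eqref{eq:main} rules this out for the covers of a fixed network. For a ring it follows from the Fourier transform, as in the theory of spatially invariant systems \cite{BPD}. With two independent cycles that tool is lost: all covers with commuting wiring can be nilpotent while another cover is unstable.

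Modular certificates go back to the neutral supply rates of Willems \cite{Willems}; see \cite{KCL} for dynamic supply rates and \cite{PL} for a recent study of the conservatism of distributed certificates. The closest control-theoretic predecessor is Langbort et al.\ \cite{LCD}, where linear matrix inequalities (LMIs) on an arbitrary graph are related to robustness against operator-valued perturbations of the links. Other necessity results also use infinite-dimensional classes of uncertain operators \cite{Shamma,KvdS}. Joki\'c and Naki\'c \cite{JN} need no uncertainty, but assume an acyclic graph and an additive Lyapunov function. Our obstruction is an eigenvalue of a finite, time-invariant network made of exact copies of the given subsystems.

A second line of related work is operator-theoretic. Formula \eqref{eq:main} is an analogue, for graph covers, of the Berger--Wang formula for matrix products \cite{BW}. Lubotzky and Shalom \cite{LS} proved that representations of a free group that factor through finite quotients approximate all unitary representations. This determines norms, but not spectral radii of non-normal matrices, which are not lower semicontinuous under such approximation. Shalit and Shamovich \cite{SS} characterize joint similarity to contractions by spectral radii in universal $C^*$-algebras, and Bordenave and Collins \cite{BC} determine the spectra of typical random lifts of self-adjoint matrices. We are not aware of an earlier proof of \eqref{eq:main}. Ours borrows the polynomial method of Chen et al.\ \cite{CGTH} and the counting of closed walks in random permutations of Nica \cite{Nica}. We use them in the opposite direction: a bound on the eigenvalues of all covers is transferred to a prescribed orthogonal representation.

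The contributions are as follows.
\begin{enumerate}
\item We prove the first equality in \eqref{eq:main}, with an explicit overshoot bound common to all covers. For fixed local dimension and relative accuracy, covers with $O(n^{12})$ copies of each subsystem suffice, where $n$ is the state dimension (Theorem~\ref{thm:spectral}).
\item We deduce the second equality, with an explicit number of steps (Theorem~\ref{thm:converse}). Hence no stability test that is inherited by covers certifies a better rate than these LMIs.
\item From a certificate for a neighbor feedback we construct a DMPC scheme whose guarantees, on the domains specified in Theorem~\ref{thm:dmpc}, need no online tests and no mismatch bound.
\item Examples show that the margin and linearity cannot be dropped, and that the max-type condition of \cite{NS} can need a number of steps that grows with the size of the cover.
\end{enumerate}

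Section~\ref{sec:pre} defines covers and modular certificates. Section~\ref{sec:spec} proves the spectral formula, and Section~\ref{sec:conv} the converse theorem. Section~\ref{sec:dmpc} treats DMPC, and Section~\ref{sec:case} contains the examples.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\rho$ for the spectral radius, and $\mathbf 1$ for the vector of ones. We put $(\nu)_e:=\nu(\nu-1)\cdots(\nu-e+1)$. We use the inequalities of Markov and Chebyshev \cite{BE}: a real polynomial $Q$ of degree at most $\delta$ satisfies, for $a>0$ and $0<s<1$,
\begin{align}
\max_{[0,a]}|Q'|&\le \frac{2\delta^2}{a}\max_{[0,a]}|Q|,\label{eq:markov}\\
|Q(1)|&\le b(s)^\delta\max_{[0,s]}|Q|,\qquad b(s):=\frac{(1+\sqrt{1-s})^2}{s}.\label{eq:cheb}
\end{align}

\subsection{System description}
Let $G$ be a simple undirected graph on $\{1,\dots,\ell\}$, with edge set $\E$ and neighbor sets $\Ni$. Consider the real linear network
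\begin{equation}\label{eq:net}
x_i(t+1)=A_{ii}x_i(t)+\sum_{j\in\Ni}A_{ij}x_j(t),\qquad x_i\in\R^{n_i},
\end{equation}
with state matrix $A$. Couplings may be one-directional, and the $x_i$ may include controller states. Define
\[
n:=\sum_in_i,\qquad d:=\max_i\Bigl(n_i+\sum_{j\in\Ni}n_j\Bigr),\qquad L:=\bigl\|\,[\|A_{ij}\|]_{i,j=1}^\ell\bigr\|.
\]
We call $d$ the local dimension. Note that $|\E|\le nd/2$.

\subsection{Covering networks}
\begin{definition}
A \emph{family} $P$ of size $m$ assigns an $m\times m$ matrix $P_{ij}$ to each ordered pair of adjacent vertices, with $P_{ji}=P_{ij}^*$. It is orthogonal, unitary or doubly stochastic if every $P_{ij}$ is. With $P_{ii}:=I$, put $A(P):=[A_{ij}\otimes P_{ij}]_{i,j}$. A \emph{cover} of size $N$ is a family $\Pi$ of $N\times N$ permutation matrices.
\end{definition}
Thus $A(\Pi)$ is a network with $N$ copies of every subsystem, in which each copy of $i$ is linked to exactly one copy of each $j\in\Ni$. Define
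\[
r_N:=\max\{\rho(A(\Pi)):\Pi\text{ a cover of size at most }N\},\qquad r:=\sup_Nr_N.
\]
Every unitary family satisfies $\|A(P)\|\le L$. We identify $\R^{n_j}\otimes\R^m$ with $\R^{n_j\times m}$, so that $A_{ij}\otimes P_{ij}$ acts as $X_j\mapsto A_{ij}X_jP_{ij}^\top$.

\subsection{Modular finite-step certificates}
A \emph{local path} of subsystem $i$ consists of arbitrary vectors $x_i(0),\dots,x_i(M)\in\R^{n_i}$ and $w_j(0),\dots,w_j(M-1)\in\R^{n_j}$, $j\in\Ni$. Its defects are
\[
e_i(l):=x_i(l+1)-A_{ii}x_i(l)-\sum_{j\in\Ni}A_{ij}w_j(l).
\]
Let $\mathbf x_i$ and $\mathbf w_j$ stack the entries with indices $0,\dots,M-1$.

\begin{definition}\label{def:cert}
A \emph{modular certificate} of length $M\ge1$ and rate $\sigma>0$ consists of $\kappa\ge0$ and quadratic forms $S_{ij}$ on $\R^{Mn_i}\times\R^{Mn_j}$, $j\in\Ni$, such that $S_{ij}(\mathbf a,\mathbf b)=-S_{ji}(\mathbf b,\mathbf a)$ and every local path of every subsystem satisfies
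\begin{equation}\label{eq:cert}
\|x_i(M)\|^2\le\sigma^{2M}\|x_i(0)\|^2+\kappa\sum_{l=0}^{M-1}\|e_i(l)\|^2+\sum_{j\in\Ni}S_{ij}(\mathbf x_i,\mathbf w_j).
\end{equation}
\end{definition}
For fixed $M$ and $\sigma$, this is one LMI per subsystem in the unknowns $\kappa$ and $S_{ij}$. The $i$th LMI involves only the $i$th block row of $A$.

\section{Spectral radius of covering networks}\label{sec:spec}

We first bound all covers by orthogonal families of one fixed size. The main work is the reverse bound. Random covers carry the eigenvalue bound to doubly stochastic families, and every orthogonal family, slightly contracted, is a direct summand of a doubly stochastic one.

\subsection{Reduction to orthogonal families of bounded size}
This subsection uses a known finite-dimensional compression argument; cf.\ \cite{HMP}.

\begin{lemma}\label{lem:glue}
Let $X_i\in\R^{a_i\times m}$ and $W_{ij}\in\R^{a_j\times m}$, $j\in\Ni$. Suppose that on every edge the matrices
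$\left[\begin{smallmatrix}X_i\\W_{ij}\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}W_{ji}\\X_j\end{smallmatrix}\right]$
have the same Gram matrix of rows. Then there is an orthogonal family $U$ of size $m$ with $W_{ij}=X_jU_{ij}^\top$ for all adjacent $i,j$.
\end{lemma}
\begin{proof}
For $i<j$, equality of the Gram matrices gives an orthogonal $O$ with $X_i=W_{ji}O$ and $W_{ij}=X_jO$. Take $U_{ij}=O^\top$ and $U_{ji}=O$.
\end{proof}

Let $\bar r$ be the maximum of $\rho(A(U))$ over the compact set of orthogonal families of size $2d$.

\begin{lemma}\label{lem:reduce}
Every orthogonal family $V$, of any size, satisfies $\rho(A(V))\le\bar r$ and
\begin{equation}\label{eq:power}
\|A(V)^t\|\le\Bigl(\frac{L+\tau}{\tau-\bar r}\Bigr)^{2nd}\tau^t\qquad\forall\,\tau>\bar r,\ t\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Fix $z\in\mathbb C$ and a complex vector $x$. Let $X_i$ stack the real and imaginary parts of the matrix representing its $i$th block, and put $W_{ij}:=X_jV_{ij}^\top$. These matrices satisfy the hypothesis of Lemma~\ref{lem:glue}. For each $i$, the stack of $X_i$ and all $W_{ij}$, $j\in\Ni$, has at most $2d$ rows. Replace it by a matrix with $2d$ columns and the same Gram matrix. The norms of the $i$th blocks of $x$ and $(zI-A(V))x$ depend only on this Gram matrix. Lemma~\ref{lem:glue} therefore gives an orthogonal family $U$ of size $2d$ and a vector $\tilde x$ with
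\[
\|\tilde x\|=\|x\|,\qquad\|(zI-A(U))\tilde x\|=\|(zI-A(V))x\|.
\]
Taking an eigenvector for $x$ proves the first claim.

Now let $|z|=\tau>\bar r$. The matrix $zI-A(U)$ has order $2nd$, norm at most $L+\tau$, and determinant of modulus at least $(\tau-\bar r)^{2nd}$. Its smallest singular value is thus at least $(\tau-\bar r)^{2nd}/(L+\tau)^{2nd-1}$. The same bound follows for $zI-A(V)$. Cauchy's formula on $|z|=\tau$ gives \eqref{eq:power}.
\end{proof}

\subsection{From covers to doubly stochastic families}
A closed walk of length $t$ is a sequence $\gamma=(i_0,\dots,i_t)$, $i_t=i_0$, in which consecutive vertices are equal or adjacent. Put
\[
a(\gamma):=\tr(A_{i_0i_1}\cdots A_{i_{t-1}i_t}),\qquad P(\gamma):=P_{i_0i_1}\cdots P_{i_{t-1}i_t}.
\]
Regard $\gamma$ as a cyclic sequence, and delete pauses $i\to i$ and reversals $i\to j\to i$ until none is left. Fix one result and call it the \emph{core} $\hat\gamma$. A nonempty core has length at most $t$, and the predecessor and successor of each of its positions are different vertices. Summing over closed walks of length $t\ge1$, define
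\[
\varphi_t:=\sum_{\hat\gamma=\varnothing}a(\gamma),\qquad\Phi_t(P):=\sum_{\hat\gamma\ne\varnothing}a(\gamma)\tr P(\hat\gamma).
\]
On real families, $\Phi_t$ is a polynomial of degree at most $t$ with $\Phi_t(0)=0$. It is additive under direct sums and invariant under a common orthogonal change of basis. For a unitary family of size $m$ the deletions preserve the trace, so
\begin{equation}\label{eq:trace}
\tr A(P)^t=m\varphi_t+\Phi_t(P).
\end{equation}
For other families \eqref{eq:trace} fails, but $\Phi_t$ can still be bounded by eigenvalues of covers.

\begin{lemma}\label{lem:random}
Let $m,q,t\ge1$ be integers, $\delta:=(2m|\E|+3)t$, and $N\ge8tmq\delta^4$. If $P$ is a doubly stochastic family of size $m$ whose entries are multiples of $1/q$, then
\[
|\varphi_t|\le2n\,r_N^t,\qquad|\Phi_t(P)|\le9nmqt\delta^4\,r_N^t.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: random covers.} Put $\nu_0:=2\delta^2$. Let $\nu$ be a multiple of $q$ in $[q\nu_0,2q\nu_0^2]$, and let $k\in\{1,\dots,t\}$. Over each vertex of $G$ place $m$ classes of $\nu$ points. Independently for each edge $i<j$, choose a bijection between the points over $i$ and over $j$. It is uniform among the bijections that join exactly $\nu P_{ij}(\alpha,\beta)$ points of class $\alpha$ to points of class $\beta$, for all $\alpha,\beta$. These exist because $\nu P_{ij}$ is an integer matrix with all line sums $\nu$. Multiply the nonzero entries of the resulting permutation matrices by independent uniform $k$th roots of unity. This defines a random unitary family $V$ of size $m\nu$.

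Let $\omega=e^{2\pi\mathrm i/k}$, and replace each entry $\omega^p$ of $V$ by the $p$th power of the $k\times k$ cyclic shift. The result is a cover $\Pi$ of size $km\nu\le N$. Tensoring with an eigenvector of the shift shows that $A(V)$ is the restriction of $A(\Pi)$ to an invariant subspace. Hence $\rho(A(V))\le r_N$, and
\begin{equation}\label{eq:sample}
\bigl|\nu^{-1}\mathbb E\tr A(V)^t\bigr|\le B:=nm\,r_N^t.
\end{equation}

\emph{Step 2: dependence on $\nu$.} Let $w$ be a nonempty core. Expand $\tr V(w)$ as a sum over closed sequences of points lying over $w$. Group the sequences by their \emph{pattern}, which records the class of each point and which points coincide. A pattern determines a connected graph $\Gamma$, formed by the distinct points and the unordered pairs of consecutive points. Let $\Gamma$ have $v$ vertices and $e$ edges. Since $w$ has no reversal, every degree in $\Gamma$ is at least two, so $v\le e\le t$.

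A pattern contributes zero to the expectation unless both of the following hold:
\begin{itemize}
\item the edges of $\Gamma$ over each edge of $G$ form a matching;
\item the signed number of traversals of each edge of $\Gamma$ is divisible by $k$.
\end{itemize}
If both hold, its contribution is
\begin{equation}\label{eq:pattern}
\prod_{i,\alpha}(\nu)_{v_i(\alpha)}\prod_{\{i,j\}\in\E,\ i<j}
\frac{\prod_{\alpha,\beta}\bigl(\nu P_{ij}(\alpha,\beta)\bigr)_{e_{ij}(\alpha,\beta)}}
{\prod_\alpha(\nu)_{e_{ij}(\alpha,\cdot)}\prod_\beta(\nu)_{e_{ij}(\cdot,\beta)}}.
\end{equation}
Here $v_i(\alpha)$ counts the vertices of $\Gamma$ in class $\alpha$ over $i$, $e_{ij}(\alpha,\beta)$ counts its edges between the indicated classes, and a dot denotes summation. The first product counts the sequences with this pattern. Each fraction is the probability that the random bijection contains a given matching. Indeed, by symmetry within classes, this probability is the number of labelled matchings of that type inside the bijection divided by the number of all labelled matchings of that type.

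With $y=1/\nu$, expression \eqref{eq:pattern} is $y^{e-v}$ times a polynomial of degree at most $v+e$, divided by a factor of
\[
\Delta(y):=\prod_{p=1}^{t-1}(1-py)^{2m|\E|}.
\]
By \eqref{eq:trace}, $\nu^{-1}\mathbb E\tr A(V)^t=R_k(1/\nu)$ for a real rational function $R_k$ that does not depend on $\nu$. Moreover, $Q_k:=\Delta R_k$ is a polynomial of degree at most $\delta$, and $R_k(0)=m\varphi_t$.

Only patterns with $v=e$ contribute to $R_k'(0)$. For these, $\Gamma$ is a cycle traversed $h$ times in one direction, so $w=u^h$ for a closed walk $u$. Conversely, each factorization $w=u^h$, together with a class for each position of $u$, gives exactly one such pattern. It satisfies the matching condition because $u$ has no reversal, and the divisibility condition exactly when $k\mid h$. Summing \eqref{eq:pattern} over the classes at $y=0$ gives $\tr P(u)$. Therefore
\begin{equation}\label{eq:first}
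R_k'(0)=\sum_{\hat\gamma\ne\varnothing}a(\gamma)\sum_{\substack{h:\ k\mid h,\\ \hat\gamma=u^h}}\tr P(u).
\end{equation}

\emph{Step 3: bounding the derivative.} Put $y_0:=1/(q\nu_0)$, and let $\|Q_k\|_\infty$ be the maximum of $|Q_k|$ on $[0,y_0]$. On this interval $0<\Delta\le1$, so \eqref{eq:sample} gives $|Q_k(1/\nu)|\le B$ for every $\nu$ allowed in Step~1. Each point of the interval is within $y_0/(2\nu_0)$ of some such $1/\nu$. By \eqref{eq:markov}, $|Q_k'|\le(\nu_0/y_0)\|Q_k\|_\infty$, and hence $\|Q_k\|_\infty\le B+\|Q_k\|_\infty/2$. It follows that
\[
|Q_k(0)|\le2B,\qquad|Q_k'(0)|\le8q\delta^4B.
\]
The first inequality is the claimed bound on $\varphi_t$. Since $\Delta(0)=1$ and $|\Delta'(0)|\le\delta^2/2$, we also obtain $|R_k'(0)|\le9q\delta^4B$.

\emph{Step 4: removing repeated walks.} The M\"obius function $\mu$ satisfies $\sum_{k\mid h}\mu(k)=0$ for $h>1$. Since $h\le t$ in \eqref{eq:first},
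\[
\Phi_t(P)=\sum_{k=1}^t\mu(k)R_k'(0).
\]
Step~3 now gives the bound on $\Phi_t(P)$.
\end{proof}

\begin{lemma}\label{lem:real}
With $\delta$ as above and $N\ge32m^3t^3\delta^4$, every doubly stochastic family $P$ of size $m$ satisfies
\[
|\Phi_t(P)|\le\Lambda:=72nm^3t^3\delta^4\,r_N^t.
\]
\end{lemma}
\begin{proof}
Let $P$ maximize $|\Phi_t|$ over these families. Put $q:=4m^2t^2$ and $\eta:=m^2/q$. By the theorems of Birkhoff and Carath\'eodory, each $P_{ij}$, $i<j$, is a convex combination of $m^2$ permutation matrices. Multiply the weights by $1-\eta$ and round them up to multiples of $1/q$. Their sum is at most one; add the remainder to one of them. This gives a family $P'=(1-\eta)P+\eta P''$ with entries in $q^{-1}\mathbb Z$, where $P''$ is doubly stochastic. Inequality \eqref{eq:markov} on the segment from $P$ to $P''$ yields
\[
|\Phi_t(P)-\Phi_t(P')|\le2t^2\eta|\Phi_t(P)|=\tfrac12|\Phi_t(P)|.
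\]
Apply Lemma~\ref{lem:random} to $P'$.
\end{proof}

\subsection{From doubly stochastic to orthogonal families}

\begin{lemma}\label{lem:embed}
Let $D\ge2$ and $s\in(0,1)$. There are $m$ and $Y\in\R^{m\times D}$, depending only on $D$ and $s$, with $Y^\top Y=I$, $Y^\top\mathbf 1=0$, and the following property. For every orthogonal $D\times D$ matrix $U$ there is a doubly stochastic matrix $P$ with entries at least $(1-s)/(2m)$ such that
\[
PY=sYU,\qquad P^\top Y=sYU^\top.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be uniform on the sphere of radius $\sqrt D$ in $\R^D$, so that $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$. For any $\eta>0$, the sphere can be partitioned into cells $C_1,\dots,C_m$ of equal measure and diameter at most $\eta$; see, e.g., \cite{FS}. Below, $\eta$ is small and the implied constants depend only on $D$.

Let $\bar Y$ have rows $\mathbb E[\xi^\top\mid\xi\in C_\alpha]$. Then $\bar Y^\top\mathbf 1=0$ and $\bar Y^\top\bar Y/m=I+O(\eta)$. Put $Y:=\bar Y(\bar Y^\top\bar Y)^{-1/2}$. Row $\alpha$ of $\sqrt m\,Y$ is within $O(\eta)$ of every point of $C_\alpha$. The matrix
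\[
P^0(\alpha,\beta):=m\,\mathbb P(\xi\in C_\alpha,\ U^\top\xi\in C_\beta)
\]
is doubly stochastic. The rows of
\[
\Theta_1:=P^0Y-YU,\qquad\Theta_2:=(P^0)^\top Y-YU^\top
\]
are therefore $O(\eta/\sqrt m)$, while those of $Y$ are $O(1/\sqrt m)$. Define
\[
P^1:=YUY^\top+(I-YY^\top)P^0(I-YY^\top).
\]
Its row and column sums are one, $P^1Y=YU$, and $(P^1)^\top Y=YU^\top$. Also,
\[
P^0-P^1=\Theta_1Y^\top+Y\Theta_2^\top-Y(\Theta_2^\top Y)Y^\top .
\]
Since $\Theta_2^\top Y=O(\eta)$, all entries of this difference are $O(\eta/m)$. For small $\eta$, chosen independently of $U$, the matrix $P:=sP^1+(1-s)\mathbf 1\mathbf 1^\top/m$ has the required properties.
\end{proof}

\begin{proposition}\label{prop:key}
For every $\varepsilon>0$ there is an integer $c=c(\varepsilon,d)$ such that $\bar r\le(1+\varepsilon)r_N$ whenever $N\ge cn^{12}$.
\end{proposition}
\begin{proof}
Let $U$ be an orthogonal family of size $2d$. Choose $s$ so that $b:=b(s)=\sqrt{1+\varepsilon}$. Apply Lemma~\ref{lem:embed} with $D=2d$ to each $U_{ij}$, $i<j$, to obtain a family $P$. Put $\zeta_0:=(1-s)/(2m)$. For $\theta\in[0,1]$ and $|\zeta|\le\zeta_0$, define
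\[
P^{\theta,\zeta}_{ij}:=\theta P_{ij}+(1-\theta)\mathbf 1\mathbf 1^\top/m+\zeta YU_{ij}Y^\top.
\]
This family is doubly stochastic, because $YU_{ij}Y^\top$ has zero line sums and entries of modulus at most one. It is block diagonal with respect to the range of $Y$ and its orthogonal complement. The first block is $(\theta s+\zeta)U$, and the second does not depend on $\zeta$.

Let $f_t(z):=\Phi_t(zU)$, a polynomial of degree at most $t$ with $f_t(0)=0$. For $N$ as in Lemma~\ref{lem:real},
\[
|f_t(\theta s+\zeta)-f_t(\theta s)|=|\Phi_t(P^{\theta,\zeta})-\Phi_t(P^{\theta,0})|\le2\Lambda.
\]
Moving from $0$ in steps of length at most $\zeta_0$ gives $|f_t|\le2\lceil1/\zeta_0\rceil\Lambda$ on $[0,s]$. By \eqref{eq:cheb},
\[
|\Phi_t(U)|=|f_t(1)|\le2\lceil1/\zeta_0\rceil\Lambda\,b^t.
\]
Combine this with \eqref{eq:trace}, the bound on $\varphi_t$, and $\delta\le4mdnt$. We obtain $c_1=c_1(\varepsilon,d)\ge1$ such that, for every integer $T\ge1$ and $N\ge c_1n^4T^7$,
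\begin{equation}\label{eq:trbound}
|\tr A(U)^t|\le H\,(b\,r_N)^t,\qquad t=1,\dots,T,\qquad H:=c_1n^5T^7.
\end{equation}

Take $T=2nd\,t_0$, where $t_0\ge1$ is an integer. The matrix $Z:=A(U)^{t_0}$ has order $2nd$. With $\varrho:=H(b\,r_N)^{t_0}$, \eqref{eq:trbound} gives $|\tr Z^p|\le\varrho^p$ for $p=1,\dots,2nd$. By Newton's identities and induction, the $p$th elementary symmetric function of the eigenvalues of $Z$ has modulus at most $\varrho^p$. All roots of the characteristic polynomial therefore have modulus at most $2\varrho$. Thus
\[
\rho(A(U))\le(2H)^{1/t_0}\,b\,r_N.
\]
For a large enough $c_2=c_2(\varepsilon,d)$, the choice $t_0=\lceil c_2\log(2n)\rceil$ gives $(2H)^{1/t_0}\le b$. The requirement on $N$ is then of order $n^{11}\log^7(2n)$, which is at most $cn^{12}$.
\end{proof}

\subsection{The spectral formula}

\begin{theorem}[Spectral formula for covers]\label{thm:spectral}
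Every linear network \eqref{eq:net} has the following properties.
\begin{enumerate}
\item[(i)] $\displaystyle r=\bar r=\lim_{t\to\infty}\sup_\Pi\|A(\Pi)^t\|^{1/t}$, the supremum being over all covers.
\item[(ii)] If $r\le\sigma_0<\tau$, then every cover, and more generally every orthogonal family $V$, satisfies
\[
\|A(V)^t\|\le\Bigl(\frac{L+\tau}{\tau-\sigma_0}\Bigr)^{2nd}\tau^t\qquad\forall\,t\ge0.
\]
\item[(iii)] For every $\varepsilon>0$, some cover of size at most $c(\varepsilon,d)\,n^{12}$ has spectral radius at least $r/(1+\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Covers are orthogonal families, so $r\le\bar r$ by Lemma~\ref{lem:reduce}. Proposition~\ref{prop:key} gives $\bar r\le r$ and (iii). Then (ii) follows from \eqref{eq:power}. The limit in (i) follows from (ii) and $\|A(\Pi)^t\|\ge\rho(A(\Pi))^t$.
\end{proof}

The constant $c(\varepsilon,d)$ is large, and no attempt was made to optimize it or the exponent $12$.

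\begin{remark}
The equality $r=\bar r$ also holds with the spectral abscissa in place of $\rho$, as needed in continuous time. Apply it to $A+\lambda I$ and let $\lambda\to\infty$, using
$0\le|z+\lambda|-\lambda-\operatorname{Re}z\le L^2/(2(\lambda-L))$ for $|z|\le L<\lambda$.
\end{remark}

\section{Non-conservative modular certificates}\label{sec:conv}

Theorem~\ref{thm:spectral} supplies the overshoot constant that a finite-step converse theorem needs. The passage to local inequalities is a semidefinite duality argument of the usual kind; cf.\ \cite{LCD}.

\begin{theorem}[Spectral converse theorem]\label{thm:converse}
If \eqref{eq:net} has a modular certificate of rate $\sigma$, then $r\le\sigma$. Conversely, let $r\le\sigma_0<\sigma$ and $\tau:=(\sigma_0+\sigma)/2$. Then a modular certificate of rate $\sigma$ exists for every length
\begin{equation}\label{eq:M}
M>2nd\;\frac{\log\bigl((L+\tau)/(\tau-\sigma_0)\bigr)}{\log(\sigma/\tau)}.
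\end{equation}
In particular, \eqref{eq:main} holds, and a certificate with rate less than one exists if and only if $r<1$.
\end{theorem}
\begin{proof}
Sum \eqref{eq:cert} over all subsystems of a cover along a trajectory. The defects vanish and the forms $S_{ij}$ cancel. Hence $\|A(\Pi)^M\|\le\sigma^M$, and $r\le\sigma$.

For the converse, Theorem~\ref{thm:spectral}(ii) and \eqref{eq:M} give $\sup_U\|A(U)^M\|<\sigma^M$ over all orthogonal families. Since $\|A(U)\|\le L$, variation of constants and Young's inequality give $\theta<\sigma^{2M}$ and $\kappa\ge1$ such that
\begin{equation}\label{eq:robust}
\|x(M)\|^2\le\theta\|x(0)\|^2+(\kappa-1)\sum_{l=0}^{M-1}\|x(l+1)-A(U)x(l)\|^2
\end{equation}
for every orthogonal family $U$ and every sequence $x(0),\dots,x(M)$. On local paths of subsystem $i$, define the quadratic form
\[
\Psi_i:=\|x_i(M)\|^2-\sigma^{2M}\|x_i(0)\|^2-\kappa\sum_{l=0}^{M-1}\|e_i(l)\|^2.
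\]
Suppose that no admissible choice of the $S_{ij}$ makes all the forms $\Psi_i-\sum_jS_{ij}$ negative definite. Separating this affine space from the open cone of negative definite tuples gives matrices $Z_i\succeq0$, not all zero, with
\[
\sum_i\Bigl\langle Z_i,\Psi_i-\sum_{j\in\Ni}S_{ij}\Bigr\rangle\ge0\qquad\text{for all admissible }(S_{ij}).
\]
Thus $\sum_i\langle Z_i,\Psi_i\rangle\ge0$. Moreover, the principal block of $Z_i$ indexed by $(\mathbf x_i,\mathbf w_j)$ equals that of $Z_j$ indexed by $(\mathbf w_i,\mathbf x_j)$.

Factor each $Z_i$ as the Gram matrix of a matrix with $m$ columns, using the same $m$ for all $i$. Its block rows are matrices $X_i(0),\dots,X_i(M)$ and $W_{ij}(0),\dots,W_{ij}(M-1)$. Lemma~\ref{lem:glue}, applied to the stacks over $l<M$, gives an orthogonal family $U$ with $W_{ij}(l)=X_j(l)U_{ij}^\top$. Let $x(l)$ be the vector with blocks $X_i(l)$, and put $e(l):=x(l+1)-A(U)x(l)$. By \eqref{eq:robust},
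\[
0\le\sum_i\langle Z_i,\Psi_i\rangle\le-(\sigma^{2M}-\theta)\|x(0)\|^2-\sum_{l=0}^{M-1}\|e(l)\|^2.
\]
Hence $x(0)$ and all $e(l)$ vanish. Then all $X_i(l)$ and $W_{ij}(l)$ vanish, so every $Z_i=0$. This is a contradiction.
\end{proof}

An infeasible LMI therefore has a concrete meaning.

\begin{corollary}
Let $0<\sigma_0<\sigma$, $\varepsilon>0$, and let $M$ satisfy \eqref{eq:M}. If the LMIs \eqref{eq:cert} are infeasible, then some cover of size at most $c(\varepsilon,d)n^{12}$ has an eigenvalue of modulus greater than $\sigma_0/(1+\varepsilon)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:converse} gives $r>\sigma_0$. Apply Theorem~\ref{thm:spectral}(iii).
\end{proof}

Call a stability test \emph{modular} if it accepts only Schur stable networks and accepts all covers of any network that it accepts. This includes every sound test, valid on all graphs, that checks each subsystem against data attached to its own edges. Such a test may use nonquadratic functions or frequency-domain arguments, and it need not bound transients.

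\begin{corollary}
If some modular test accepts $A/\sigma_0$, where $\sigma_0>0$, then \eqref{eq:cert} is feasible for every $\sigma>\sigma_0$ and every $M$ satisfying \eqref{eq:M}.
\end{corollary}
\begin{proof}
Every cover satisfies $\rho(A(\Pi))<\sigma_0$, so $r\le\sigma_0$.
\end{proof}

If $G$ has no cycle, every cover is a disjoint union of copies of the network, and $r=\rho(A)$. If $G$ is connected with one cycle, each connected cover is cyclic, and $r$ is a maximum over one phase. With more cycles, noncommuting permutations can matter, as Section~\ref{sec:case} shows.

\section{Distributed MPC via modular certificates}\label{sec:dmpc}

Consider the constrained plant
\begin{equation}\label{eq:plant}
x_i(t+1)=F_{ii}x_i(t)+\sum_{j\in\Ni}F_{ij}x_j(t)+B_iu_i(t),\qquad x_i\in\X_i,\quad u_i\in\U_i,
\end{equation}
with $0\in\U_i$. Put $\X:=\prod_i\X_i$, $\U:=\prod_i\U_i$, and $B:=\operatorname{blkdiag}(B_i)$. Let $K$ be a neighbor feedback, meaning that $K_{ij}=0$ unless $j\in\Ni\cup\{i\}$. Suppose that $A:=F+BK$ has $r<1$. By Theorem~\ref{thm:converse}, we can fix a modular certificate of rate $\sigma<1$. Enforcing a dissipation inequality in each local problem is an established idea \cite{TB}, as is the use of local Lyapunov constraints with memory \cite{HLJ}. Theorem~\ref{thm:converse} says exactly when the inequality used here is available.

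\subsection{Local optimal control problem}
Set $x(t):=0$ for $t<0$, and define $e_i(t):=x_i(t+1)-(Ax(t))_i$ and $\mathbf x_i(t):=(x_i(t+1-M),\dots,x_i(t))$. From its own and its neighbors' stored states, controller $i$ computes
\[
b_i(t):=\sigma^{2M}\|x_i(t+1-M)\|^2+\kappa\sum_{l=1}^{M-1}\|e_i(t-l)\|^2+\sum_{j\in\Ni}S_{ij}\bigl(\mathbf x_i(t),\mathbf x_j(t)\bigr).
\]
Put $\bar\kappa:=\kappa\sum_{l=1}^{M-1}\sigma^{-2l}$.

\begin{problem}\label{prob:ocp}
At time $t$, controller $i$ receives predictions $\bar x_j(l|t)$, $j\in\Ni$, which are arbitrary except that $\bar x_j(0|t)=x_j(t)$. Let $x_i^{\nom}(\cdot|t)$ solve \eqref{eq:plant} from $x_i(t)$ with these predictions and inputs $u_i(\cdot|t)$. Minimize any local cost over any finite horizon, subject to $u_i(l|t)\in\U_i$, $x_i^{\nom}(1|t)\in\X_i$, and
\begin{equation}\label{eq:con}
\|x_i^{\nom}(1|t)\|^2+\bar\kappa\|x_i^{\nom}(1|t)-(Ax(t))_i\|^2\le b_i(t).
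\end{equation}
\end{problem}
All controllers solve Problem~\ref{prob:ocp} in parallel after one exchange with their neighbors, and apply $u_i(t)=u_i(0|t)$. Constraint \eqref{eq:con} is convex. Later predicted states may be penalized in the cost.

\subsection{Feasibility and stability guarantees}
\begin{theorem}\label{thm:dmpc}
Let $\Omega:=\{x:Kx\in\U,\ Ax\in\X\}$ and $x(0)\in\X$. Suppose that $\X\subseteq\Omega$, or that $\Omega$ contains the closed ball of radius $\sqrt{1+\bar\kappa}\,\|x(0)\|$ about the origin. Then, for all predictions and all choices of feasible solutions, Problem~\ref{prob:ocp} is feasible at every time, $x(t)\in\X$, $u(t)\in\U$, and
\begin{equation}\label{eq:decay}
\|x(t)\|\le\sqrt{1+\bar\kappa}\;\sigma^t\|x(0)\|\qquad\forall\,t\ge0.
\end{equation}
The same statement holds, with the same constants, on every cover of the plant.
\end{theorem}
\begin{proof}
Suppose $x(t)\in\Omega$. Choose $u_i(0|t)=(Kx(t))_i$ and zero inputs afterwards. The state and input constraints hold. Condition \eqref{eq:con} is \eqref{eq:cert} for the local path formed by $\mathbf x_i(t)$, the endpoint $(Ax(t))_i$, and $\mathbf w_j=\mathbf x_j(t)$, whose last defect is zero. Thus the problems are feasible. For any feasible choice, $x_i(t+1)=x_i^{\nom}(1|t)\in\X_i$.

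Now suppose that the problems were feasible at times $0,\dots,T-1$. Summing \eqref{eq:con} over $i$ cancels the forms $S_{ij}$ and gives
\[
\|x(t+1)\|^2+\bar\kappa\|e(t)\|^2\le\sigma^{2M}\|x(t+1-M)\|^2+\kappa\sum_{l=1}^{M-1}\|e(t-l)\|^2.
\]
Multiply by $\sigma^{-2(t+1)}$ and sum over $t=0,\dots,T-1$. Since $x(t)=0$ for $t<0$ and $e(t)=0$ for $t<-1$, the right-hand side is at most
\[
\sum_{t=0}^{T-1}\sigma^{-2t}\|x(t)\|^2+\bar\kappa\sum_{t=-1}^{T-1}\sigma^{-2(t+1)}\|e(t)\|^2.
\]
Cancelling common terms and using $e(-1)=x(0)$ proves \eqref{eq:decay} at time $T$. Either hypothesis then gives $x(T)\in\Omega$, and induction completes the proof. The argument applies unchanged to a cover.
\end{proof}

\section{Case Study: Two Loops Sharing One Subsystem}\label{sec:case}

Let $G$ consist of two triangles with a common vertex $0$. In triangle $k$ the two outer subsystems are unit delays that carry $x_0$ around the loop, and subsystem $0$ multiplies the returning signal by a matrix $G_k$ and adds the two results. For an orthogonal family $U$, let $T_k$ be the product of its matrices around triangle $k$. Then
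\[
x_0(t+3)=(G_1\otimes T_1+G_2\otimes T_2)x_0(t),\qquad\rho(A(U))^3=\rho(G_1\otimes T_1+G_2\otimes T_2).
\]
Every pair of permutation matrices of equal size arises from a cover.

\subsection{Commuting covers do not suffice}
Let $x_0=(p,q_1,q_2)\in\R^3$, $G_1x_0=(\beta q_2,p,0)$, and $G_2x_0=(-\beta q_1,0,p)$, with $\beta>0$. Then $p(t+6)=\beta(T_1T_2-T_2T_1)p(t)$, and
\[
\rho(A(U))^6=\beta\,\rho(T_1T_2-T_2T_1)\le2\beta.
\]
The network is nilpotent, as is every cover with commuting $T_1,T_2$. Equality holds for $T_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $T_2=\operatorname{diag}(1,-1)$. These matrices permute the four vectors $(\pm1,0)$, $(0,\pm1)$, so a cover of size four attains $r=(2\beta)^{1/6}$. For $\beta>1/2$, the nilpotent network has a finite-step small-gain certificate, but no modular test accepts it.

\subsection{Max-type conditions can need a growing number of steps}
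Let
\[
G_1=\frac\beta{\sqrt2}\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad G_2=\frac\beta{\sqrt2}\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad\frac1{\sqrt2}<\beta<1.
\]
Then $G_1\otimes T_1+G_2\otimes T_2$ is $\beta$ times an orthogonal matrix. Hence $r=\beta^{1/3}<1$, and one modular certificate serves all covers.

Fix $M$ and a prime $p$ with $2^M<p\le2^{M+1}$. As in Margulis's construction \cite{Margulis}, let $T_1,T_2$ act on $\mathrm{SL}_2(\mathbb F_p)$ by left multiplication with $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. This cover has size less than $8^{M+1}$. The $2^M$ products of length $M$ of these two matrices are distinct, with nonnegative entries less than $p$. Consequently, each coordinate of each copy of $x_0(3M)$ is a sum of $2^M$ terms that come from distinct copies of $x_0(0)$. Each term is one coordinate multiplied by $\pm(\beta/\sqrt2)^M$.

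Suppose that the cyclic small-gain condition of \cite[Assumption~1]{NS} held for this cover with step $M$, for some local functions and gains. It would give a max-type finite-step Lyapunov function \cite{GLW}. A sublevel set of that function is a product of bounded neighborhoods of the origin, invariant under $A(\Pi)^{3M}$. Let $\omega>0$ be the smallest coordinate width of the factors belonging to copies of $x_0$. Every corresponding width of the image is at least $(\sqrt2\beta)^M\omega>\omega$, contradicting invariance. The same argument excludes every smaller step on this cover. The required step therefore grows at least logarithmically with the size of these covers.

\subsection{The margin and linearity are needed}
Let $G_1=I/2$ and $G_2=R/2$, where $R$ is a planar rotation through an irrational multiple of $\pi$. A cover with an eigenvalue of modulus one would require $R\otimes T_1^\top T_2$ to have the eigenvalue $1$. This is impossible for permutation matrices, so every cover is Schur stable. However, the orthogonal choice $T_1=I$, $T_2=R$ gives $r=\bar r=1$. Thus $r<1$ cannot be replaced by stability of each cover.

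Finally, consider the nonlinear scalar subsystems $x_i^+=\beta\max_{j\in\Ni}|x_j|$ on the complete graph with four vertices, with $1/\sqrt2<\beta<1$. Every cover decays with rate $\beta$. For each $t$, some cover contains a ball of radius $t$ of the $3$-regular tree, since partial matchings extend to permutations. A unit initial state at its center produces at least $2^t$ states equal to $\beta^t$ at time $t$. The common Euclidean growth rate is thus at least $\sqrt2\beta>1$, and the first equality in \eqref{eq:main} has no analogue here.

\section{Conclusions}
For a linear network, the best decay rate that can be proved subsystem by subsystem is the supremum of the spectral radii of its finite covers. Quadratic finite-step certificates of explicit length approach this rate. For fixed local dimension, covers of polynomial size approach it from below to any fixed relative accuracy. When the rate is less than one for a neighbor feedback, the certificate yields a non-iterative DMPC scheme that tolerates arbitrary prediction errors on the domains of Theorem~\ref{thm:dmpc}. The synthesis of such a feedback, and the smallest size of a destabilizing cover, are left open.

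\begin{thebibliography}{99}
\bibitem{GGLW} R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth, ``An alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Syst. Control Lett.}, vol.~70, pp.~49--59, 2014.
\bibitem{GLW} R. Geiselhart, M. Lazar, and F. R. Wirth, ``A relaxed small-gain theorem for interconnected discrete-time systems,'' \emph{IEEE Trans. Autom. Control}, vol.~60, pp.~812--817, 2015.
\bibitem{NS} N. Noroozi and M. Sharifi, ``Distributed model predictive control via finite-step control Lyapunov functions,'' arXiv:2608.22382, 2026.
\bibitem{Angluin} D. Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. ACM Symp. Theory Comput.}, 1980.
\bibitem{BPD} B. Bamieh, F. Paganini, and M. A. Dahleh, ``Distributed control of spatially invariant systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, 2002.
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.
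\bibitem{KCL} S. Z. Khong, C. Chen, and A. Lanzon, ``Feedback stability analysis via dissipativity with dynamic supply rates,'' arXiv:2209.08322.
\bibitem{PL} X. Peng and F. Liu, ``Information-induced conservatism frontier of distributed stability certificates,'' arXiv:2610.29757, 2026.
\bibitem{LCD} C. Langbort, R. S. Chandra, and R. D'Andrea, ``Distributed control design for systems interconnected over an arbitrary graph,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{Shamma} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.
\bibitem{KvdS} S. Z. Khong and A. van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' arXiv:1707.00148.
\bibitem{JN} A. Joki\'c and I. Naki\'c, ``On structured Lyapunov functions and dissipativity in interconnected LTI systems,'' arXiv:1905.05854.
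\bibitem{BW} M. A. Berger and Y. Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra Appl.}, vol.~166, 1992.
\bibitem{LS} A. Lubotzky and Y. Shalom, ``Finite representations in the unitary dual and Ramanujan groups,'' \emph{Contemp. Math.}, vol.~347, 2004.
\bibitem{SS} O. M. Shalit and E. Shamovich, ``A spectral radius for matrices over an operator space,'' arXiv:2501.01325.
\bibitem{BC} C. Bordenave and B. Collins, ``Eigenvalues of random lifts and polynomials of random permutation matrices,'' \emph{Ann. of Math.}, vol.~190, 2019.
\bibitem{CGTH} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, ``A new approach to strong convergence,'' arXiv:2405.16026.
\bibitem{Nica} A. Nica, ``On the number of cycles of given length of a free word in several random permutations,'' \emph{Random Structures Algorithms}, vol.~5, 1994.
\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
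\bibitem{HMP} J. W. Helton, S. McCullough, and M. Putinar, ``A non-commutative Positivstellensatz on isometries,'' \emph{J. Reine Angew. Math.}, vol.~568, 2004.
\bibitem{FS} U. Feige and G. Schechtman, ``On the optimality of the random hyperplane rounding technique for MAX CUT,'' \emph{Random Structures Algorithms}, vol.~20, 2002.
\bibitem{TB} M. J. Tippett and J. Bao, ``Distributed model predictive control based on dissipativity,'' \emph{AIChE J.}, vol.~59, 2013.
\bibitem{HLJ} R. M. Hermans, M. Lazar, and A. Joki\'c, ``Almost decentralized Lyapunov-based nonlinear model predictive control,'' in \emph{Proc. Amer. Control Conf.}, 2010.
\bibitem{Margulis} G. A. Margulis, ``Explicit constructions of graphs without short cycles and low density codes,'' \emph{Combinatorica}, vol.~2, 1982.
\end{thebibliography}
\end{document}
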